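\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Global Optimality in Robust Kernel Density Estimation\\ with Redescending Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust kernel density estimator (RKDE) of Kim and Scott is an $M$-estimate of location for feature vectors of a common norm $\tau$. The algorithm used to compute it, kernelized iteratively re-weighted least squares (KIRWLS), is known to reach the global minimum when the objective is strictly convex. For redescending losses it is known to approach stationary points.

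We show that convexity of the loss on $[0,R]$, for any fixed $R>\tau$, is enough for a global guarantee. However abruptly the loss redescends afterwards, KIRWLS can be initialized in time polynomial in the sample size and $1/\epsilon$ so that every iterate is within $\epsilon$ of the minimum value. If the loss is quadratic on $[0,\tau]$, the initialization is a densest subgraph problem, the polynomial does not depend on the loss, and the iterates converge along a path of finite length. For truncated quadratic losses in this class the solution is exact. The threshold $\tau$ is sharp: for a fixed Hampel or Tukey loss with rejection point below $\tau$, no polynomial scheme exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel density estimate (KDE) built from a positive semi-definite kernel is the average of the feature vectors $\Phi(\bX_1),\dots,\Phi(\bX_n)$. To protect it against contamination, \citet{kim12} replace the average by a minimizer of
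\begin{equation}\label{eqn:J}
J(g)=\avg\rho\bigl(\|\Phi(\bX_i)-g\|\bigr),
\end{equation}
where $\rho$ is a robust loss. They call the result the RKDE and compute it by KIRWLS. Their convergence theorem (Theorem 3 in the arXiv version) says that $J$ decreases along the iterates and that the iterates approach the set of stationary points. Its corollary gives convergence to the RKDE when $J$ is strictly convex.

Their experiments, however, use Hampel's loss, which is not convex. Indeed, no convex loss can give an outlier zero weight. For losses that do, the theorem does not say that the iterates converge, or that their objective values come near the minimum.

We obtain such guarantees from two properties of density kernels: all feature vectors have the same norm $\tau$, and their inner products are nonnegative. The results hold for every sample, dimension and bandwidth.
\begin{description}
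\item[(a)] If $\rho$ is quadratic on $[0,\tau]$, minimum cuts yield initial weights from which KIRWLS converges to a single point, whose objective value is within $\epsilon$ of the minimum (Theorems \ref{thm:cut} and \ref{thm:monotone}).
\item[(b)] If $\rho$ is convex on an interval reaching past $\tau$, an $\epsilon$-optimal initialization can still be found in polynomial time. No smoothness is needed outside that interval, and the weights may even jump to zero (Theorem \ref{thm:branch}).
\item[(c)] In neither statement can $\tau$ be replaced by a smaller radius, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem \ref{thm:hard}).
\end{description}

Later work on this iteration has not addressed global optimality for such losses. \citet{vandermeulen13} prove consistency of the RKDE for a class of losses as the bandwidth shrinks. KIRWLS is the mean shift algorithm run in feature space, and \citet{yamasaki24} show that mean shift converges to a stationary point if the objective has a Lipschitz gradient and the {\L}ojasiewicz property. Theorem \ref{thm:monotone} needs neither condition. It rests on monotonicity, as does the one-dimensional analysis of \citet{ghassabeh13}.

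The closest global results concern mode finding in Euclidean space. The candidate centers of \citet{shenmaier19} and the dimension reductions of \citet{lee21} and \citet{luo23} give approximation schemes whose cost in high dimension is exponential in a power of $1/\epsilon$. \citet{luo23} also prove NP-hardness for the box kernel. We know of no earlier scheme for (\ref{eqn:J}) that is polynomial in $1/\epsilon$ in arbitrary dimension and allows outliers to be rejected.

Several of our tools are borrowed. Writing a robust loss as a minimum over outlier indicators is classical \citep{black96}, and so is the use of one graph node per level of a variable \citep{ishikawa03}. Densest subgraphs are computed by the flow method of \citet{picard82} and \citet{goldberg84}. Enumerating a few leading eigendirections appears in \citet{vavasis92} and \citet{arora10}. The lower bound starts from a cubic form of \citet{nesterov03}. The main new ingredients are Lemmas \ref{lem:dense} and \ref{lem:margin}, which identify the role of the radius $\tau$.

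Section \ref{sec:rkde} fixes notation. Sections \ref{sec:cut}, \ref{sec:convex} and \ref{sec:hard} present (a), (b) and (c). Section \ref{sec:conclusion} discusses what remains open, and the proofs are collected in Section \ref{sec:proofs}.

\section{Robust Kernel Density Estimation}\label{sec:rkde}

Let $k_\sigma\ge0$ be a positive semi-definite kernel on $\reals^d$ with $k_\sigma(x,x)=\tau^2$ for all $x$. Every kernel admitted by \citet{kim12} is of this kind. Let $\cH$ be its reproducing kernel Hilbert space. Replacing $k_\sigma$ by $k_\sigma/\tau^2$ and $\rho(r)$ by a positive multiple of $\rho(\tau r)$ does not change the weights of the RKDE or of KIRWLS. \emph{From now on we therefore take $\tau=1$.}

Write $\Phi_i=k_\sigma(\cdot,\bX_i)$, $K_{ij}=\ip{\Phi_i}{\Phi_j}\in[0,1]$ and $r_i(g)=\|\Phi_i-g\|$. Let $\cD$ be the convex hull of the $\Phi_i$. For a probability vector $w$ and $g=\sum_iw_i\Phi_i$,
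\begin{equation}\label{eqn:resid}
r_i(g)^2=1-2g(\bX_i)+\|g\|^2\le2,\qquad \sum_iw_ir_i(g)^2=1-\|g\|^2<1 .
\end{equation}

The loss is $\rho(r)=\int_0^r\psi$ with $\psi(r)=r\varphi(r)$. We use the following conditions.
\begin{itemize}
\item[(L1)] $\varphi$ is nonnegative and nonincreasing, and $\varphi(0)=\lim_{r\downarrow0}\varphi(r)=1$.
\item[(L2)] $\varphi$ is continuous.
\item[(L3)] $\varphi(1)=1$, that is, $\rho$ is quadratic on $[0,1]$.
\item[(L4)] For some $R\in(1,2]$ and $L\ge0$, $\psi(r)+Lr$ is nondecreasing on $[0,R]$ and $\rho(R)>\rho(1)$.
\end{itemize}
Condition (L1) is assumed throughout. Up to normalization, (L1) and (L2) are the hypotheses of the convergence theorem of \citet{kim12}. Condition (L4) holds with $L=0$ if $\rho$ is convex on $[0,R]$.

For Hampel's loss with parameters $0<a\le b<c$, the function $\psi(r)$ equals $r$ on $[0,a]$, equals $a$ on $[a,b]$, falls linearly to zero on $[b,c]$, and vanishes beyond $c$. Tukey's loss has $\varphi(r)=(1-r^2/c^2)_+^2$. Both satisfy (L4) exactly when the rejection point $c$ exceeds $1$. Hampel's loss satisfies (L3) when $a\ge1$.

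The radius $1$ has a simple meaning. By (\ref{eqn:resid}), $r_i(g)>1$ if and only if $g(\bX_i)<\frac12\sum_jw_jg(\bX_j)$. So (L3) allows any nonincreasing down-weighting of the points whose estimated density is below half the weighted average.

Define
\[
Z(g)=\avg\varphi(r_i(g)),\qquad V(g)=\avg\varphi(r_i(g))(\Phi_i-g).
\]
A point $g$ is \emph{stationary} if $V(g)=0$. Given nonnegative initial weights $v^{(0)}\neq0$, KIRWLS computes, for $k\ge1$,
\[
f^{(k)}=\frac{\sum_iv_i^{(k-1)}\Phi_i}{\sum_iv_i^{(k-1)}},\qquad v_i^{(k)}=\varphi\bigl(r_i(f^{(k)})\bigr).
\]
Thus $f^{(k+1)}=f^{(k)}+V(f^{(k)})/Z(f^{(k)})$. If $\varphi(1)>0$, then $Z>0$ on $\cD$ by (\ref{eqn:resid}), and the iteration is well defined.

Let $J^*=\inf_{\cH}J$, and note that $J^*\le J(0)=\rho(1)$. The first two parts of the next lemma are essentially in \citet{kim12}. We include a proof because we do not assume (L2).

\begin{lemma}\label{lem:basic}
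\begin{itemize}
\item[(i)] If $Z(g)>0$, then $J(g+V(g)/Z(g))\le J(g)$.
\item[(ii)] $J$ has a global minimizer. Every global minimizer $g^*$ is stationary, lies in $\cD$, and satisfies $J(g)\le J^*+\frac12\|g-g^*\|^2$ for all $g$.
\item[(iii)] $Z(g)\ge2(\rho(r)-J(g))/r^2$ for all $g\in\cH$ and $r>0$.
\end{itemize}
\end{lemma}

Our upper bounds take $K$ as given and count real arithmetic operations and evaluations of $\rho$ and $\varphi$. A symmetric $n\times n$ eigendecomposition is charged $O(n^3)$.

\section{Minimum Cuts and the Convergence of KIRWLS}\label{sec:cut}

Initialization matters even under (L3). Take $n=3$, $\bX_1=\bX_2$, and $K_{13}$ close to $0$, and use Hampel's loss with $a\ge1$ and $c^2<4/3$. All residuals at the KDE are below $1$, so the KDE is a fixed point of KIRWLS. Its objective value is close to $2/9$, whereas $J(\Phi_1)\le c^2/6<2/9$.

It is convenient to work with squared residuals. Put
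\[
H(u)=\varphi(\sqrt u),\qquad h(u)=\int_0^uH=2\rho(\sqrt u).
\]
The function $h$ is concave, nondecreasing and $1$-Lipschitz. We first treat piecewise linear functions
\begin{equation}\label{eqn:hbar}
\bar h(u)=\sum_{l=1}^m\pi_l\min(u,u_l),\qquad \pi_l\ge0,\quad u_l\ge1,
\end{equation}
with some $\pi_l>0$. Create a node $\alpha=(i,l)$ for each data point $i$ and each $l$ with $\pi_l>0$. The node inherits $\Phi_\alpha=\Phi_i$, $\pi_\alpha=\pi_l$ and $u_\alpha=u_l$. Set
\[
W_{\alpha\beta}=\pi_\alpha\pi_\beta\Bigl(\ip{\Phi_\alpha}{\Phi_\beta}+\frac{u_\alpha+u_\beta}{2}-1\Bigr).
\]
These numbers are nonnegative, because the kernel is nonnegative and $u_l\ge1$. For a set $S$ of nodes let $\pi(S)=\sum_{\alpha\in S}\pi_\alpha$ and $W(S)=\sum_{\alpha,\beta\in S}W_{\alpha\beta}$. If $S\ne\emptyset$, let $g_S=\sum_{\alpha\in S}\pi_\alpha\Phi_\alpha/\pi(S)$.

\begin{lemma}\label{lem:dense}
Let $S$ maximize $W(S)/\pi(S)$ over nonempty sets. Then $g_S$ minimizes $\sum_i\bar h(r_i(g)^2)$ over $\cH$, and $S$ contains every node with $\|\Phi_\alpha-g_S\|^2\le u_\alpha$. Such a set can be found with at most $nm$ minimum cut computations on graphs with at most $nm+2$ vertices.
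\end{lemma}

Now let the loss be arbitrary, with $\varphi(1)>0$. Choose $m\ge1$, put $u_l=1+l/m$ for $0\le l\le m$, and set
\begin{equation}\label{eqn:levels}
\pi_l=H(u_{l-1})-H(u_l)\quad(1\le l<m),\qquad \pi_m=H(u_{m-1}).
\end{equation}
With $S$ from Lemma \ref{lem:dense}, the \emph{cut initialization} is $v_i^{(0)}=\sum_{l:(i,l)\in S}\pi_l$. It gives $f^{(1)}=g_S$ and costs $O((nm)^4)$ operations, with an absolute constant.

\begin{theorem}\label{thm:cut}
Suppose $\varphi(1)>0$, and let $g^*$ be a global minimizer of $J$. From the cut initialization, KIRWLS satisfies
\[
J(f^{(k)})\le J^*+\frac1{2m}+\Xi\quad\text{for all }k\ge1,\qquad
\Xi=\frac1n\sum_{i:\,r_i(g^*)<1}\int_{r_i(g^*)}^1r\bigl(\varphi(r)-\varphi(1)\bigr)\,dr .
\]
Under (L3), $\Xi=0$. If (L3) holds and $\varphi$ is a step function with at most $m$ values, then placing the $u_l$ at the steps of $H$ makes $f^{(1)}$ an exact global minimizer.
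\end{theorem}

Under (L3), then, accuracy $\epsilon$ costs $O((n/\epsilon)^4)$ however steep the loss is. The parameters of the loss may depend on the data. For the truncated quadratic $\frac12\min(r^2,c^2)$ with $c\ge1$, the RKDE is found exactly with at most $n$ cuts.

The bound is also informative when $\rho$ is only convex on $[0,1]$. In that case $r(\varphi(r)-\varphi(1))\le\varphi(1)(1-r)$ on $[0,1]$. Since $r_i(g)\ge\ip{\Phi_i-g}{\Phi_i}=1-g(\bX_i)$, we get $\Xi\le\frac{\varphi(1)}{2n}\sum_ig^*(\bX_i)^2$, which is of second order in the values of the normalized estimate.

The same sign structure controls the iteration itself.

\begin{theorem}\label{thm:monotone}
Suppose (L3) holds, and start KIRWLS from the cut initialization or from $v^{(0)}=(1,\dots,1)$. Then every weight $v_i^{(k)}$ is nonincreasing in $k$, and
\[
\sum_{k\ge1}\|f^{(k+1)}-f^{(k)}\|<\infty .
\]
Hence $f^{(k)}$ converges in $\cH$. Under (L2) its limit is stationary.
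\end{theorem}

\section{Losses That Are Convex Past the Threshold}\label{sec:convex}

Without (L3), the graph weights needed to represent the whole loss can be negative, so we need another argument. A steep $\varphi$ is troublesome because a small move of $g$ might change many weights substantially. The next lemma shows that at a global minimizer this cannot happen for residuals bounded away from $[0,1]$. Extend $H$ and $h$ by $H(u)=1$ and $h(u)=u$ for $u<0$.

\begin{lemma}\label{lem:margin}
Let $g^*$ be a global minimizer and $u_i^*=r_i(g^*)^2$. For all $\delta,y>0$,
\[
\frac1n\sum_{i:\,u_i^*\ge1+\delta}\bigl(H(u_i^*-y)-H(u_i^*+y)\bigr)\le\frac{2y}{\delta}.
\]
\end{lemma}

Thus on average over these residuals $H$ behaves like a Lipschitz function, even if it has jumps. Nothing is assumed about the data.

We use this in a search that halves its radius at each step. Under (L4), put
\[
C=4(L+1)+\frac{28}{R-1},\qquad \zeta=\frac{2(\rho(R)-\rho(1))}{R^2},\qquad \ell=\Bigl\lceil\frac{16C^2}{\zeta^2}\Bigr\rceil .
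\]
The search takes place in the span of the $\Phi_i$. Generation $0$ is $\{0\}$. For a point $g$ of generation $j$, let $\eta=2^{-j}$ and
\[
\omega_i=\varphi\bigl((r_i(g)-\eta)_+\bigr)-\varphi\bigl(r_i(g)+\eta\bigr),\qquad
M=\frac1n\sum_{i:\,r_i(g)>0}\omega_i\frac{(\Phi_i-g)\otimes(\Phi_i-g)}{r_i(g)} .
\]
Let $\mathcal E$ be spanned by the KIRWLS direction $V(g)$ and $\ell-1$ leading eigenvectors of $M$ (all eigenvectors, if there are fewer). The children of $g$ are the points $g+z$, where $z$ runs over an $\eta/4$-net of the ball of radius $\eta$ in $\mathcal E$. By the usual volume bound, $9^\ell$ children suffice. Up to scaling, the nets can be fixed in advance.

\begin{theorem}\label{thm:branch}
Suppose (L4) holds. For every $j$, each global minimizer of $J$ is within $2^{-j}$ of a point of generation $j$. Consequently, for $0<\epsilon<\min\{1,\rho(R)-\rho(1)\}$, one can compute in $O(n^3\epsilon^{-2\ell})$ operations initial weights from which KIRWLS satisfies
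\[
J(f^{(k)})\le J^*+\epsilon\qquad\text{for all }k\ge1 .
\]
The implied constant depends only on $\ell$.
\end{theorem}

The bound does not depend on the kernel, the dimension, or the shape of the loss beyond $R$. For the standard losses, a sufficiently accurate start leads to the RKDE itself.

\begin{corollary}\label{cor:exact}
Suppose (L2) holds and $\rho$ is semialgebraic, as for Hampel's and Tukey's losses. For every sample there is $\epsilon_0>0$ with the following properties.
\begin{itemize}
\item[(i)] Under (L3), KIRWLS from the cut initialization with $1/(2m)<\epsilon_0$ converges to a global minimizer.
\item[(ii)] Under (L4), with the initialization of Theorem \ref{thm:branch} and $\epsilon<\epsilon_0$, the distance from $f^{(k)}$ to the set of global minimizers tends to zero.
\end{itemize}
\end{corollary}

\section{Sharpness of the Threshold}\label{sec:hard}

We now fix a loss whose rejection point is below $1$. The kernel is the normalized Gaussian kernel $\exp(-\|x-x'\|^2/2)$. The input is a sample of rational points in any dimension, and running time is measured in bit operations.

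\begin{theorem}\label{thm:hard}
Let $c\in(0,1)$ be rational and let $q\ge2$ be an integer. Suppose that $\rho$ is computable in polynomial time, that $\varphi=0$ on $[c,\infty)$, and that for some $C_\varphi>0$,
\[
\varphi(r)=C_\varphi(c-r)^{q-1}\bigl(1+O(c-r)\bigr)\qquad\text{as }r\uparrow c .
\]
Suppose a randomized algorithm, running in time polynomial in the input length and $1/\epsilon$, returns with probability at least $2/3$ a probability vector $w$ with $J(\sum_iw_i\Phi_i)\le J^*+\epsilon$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

This covers Hampel's loss ($q=2$) and Tukey's loss ($q=3$) with rational parameters. For both families, global approximation is therefore polynomial when $c>1$ and hard when $c<1$. Taking $a<b<c<1$ with $a$ close to $1$ shows that it is not enough for $\rho$ to be quadratic, let alone convex, on any fixed interval $[0,a]$ with $a<1$.

The contrast is not caused by the two cost models. The proof of Theorem \ref{thm:branch} uses only that $\ip{V(g)}{e}$ and $\ip{e}{Me}$ are at most small multiples of $\eta$ in absolute value for unit vectors $e\perp\mathcal E$. For a fixed Lipschitz $\varphi$ it therefore tolerates rounding errors that are polynomially small in $\epsilon/n$, once $\ell$ is enlarged by a constant factor.

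\section{Conclusions}\label{sec:conclusion}

Convexity of the loss on the whole range of residuals is more than global computation of the RKDE requires. Convexity slightly past the feature norm $\tau$ suffices, and convexity up to a smaller radius does not. When the loss is quadratic up to $\tau$, the problem reduces to finding a densest subgraph, and KIRWLS is monotone from the resulting start.

Some limitations remain. The exponent in Theorem \ref{thm:branch} is large, so that result classifies the problem but is not a practical method. The number $\epsilon_0$ in Corollary \ref{cor:exact} depends on the sample, and we give no lower bound for it. We do not settle Hampel's or Tukey's loss with $c=\tau$. Finally, tuning by residual quantiles, as in \citet{kim12}, can produce $c<\tau$. Our hard instances have growing dimension, so that case may still be tractable in fixed dimension or for random samples.

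\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

Since $H$ is nonincreasing,
\begin{equation}\label{eqn:concave}
h(u')\le h(u)+H(u)(u'-u).
\end{equation}
Taking $u=r_i(g)^2$ and $u'=r_i(g')^2$ and averaging gives
\begin{equation}\label{eqn:mm}
J(g')\le J(g)-\ip{V(g)}{g'-g}+\tfrac12Z(g)\|g'-g\|^2 ,
\end{equation}
which implies (i). Taking $u'=r^2$ instead gives $2\rho(r)\le2J(g)+r^2Z(g)$, which is (iii).

Projection onto $\cD$ increases no residual, $\cD$ is compact, and $J$ is continuous. So a global minimizer exists. Any global minimizer $g^*$ has $V(g^*)=0$, since otherwise a short step along $V(g^*)$ would decrease $J$ by (\ref{eqn:mm}). Moreover $J^*\le J(\Phi_1)<\rho(\sqrt2)$, so $Z(g^*)>0$ by (iii). The equation $V(g^*)=0$ then exhibits $g^*$ as a point of $\cD$, with weights $\varphi(r_i(g^*))/(nZ(g^*))$. The last claim in (ii) is (\ref{eqn:mm}) at $g^*$, together with $Z\le1$. \qed

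\subsection{Proof of Lemma \ref{lem:dense}}

Let $\Gamma(S,g)=\sum_{\alpha\in S}\pi_\alpha(u_\alpha-\|\Phi_\alpha-g\|^2)$. Then
\[
\sum_i\bar h(r_i(g)^2)=\sum_\alpha\pi_\alpha u_\alpha-\max_S\Gamma(S,g).
\]
For $S\neq\emptyset$, the unique maximizer of $\Gamma(S,\cdot)$ is $g_S$. Since $\|\Phi_\alpha\|=1$,
\[
\Gamma(S,g_S)=\sum_{\alpha\in S}\pi_\alpha(u_\alpha-1)+\frac1{\pi(S)}\sum_{\alpha,\beta\in S}\pi_\alpha\pi_\beta\ip{\Phi_\alpha}{\Phi_\beta}=\frac{W(S)}{\pi(S)}>0 .
\]
So if $S$ maximizes the ratio, the pair $(S,g_S)$ maximizes $\Gamma$. This proves the first claim.

Suppose $\alpha\notin S$ and $\|\Phi_\alpha-g_S\|^2\le u_\alpha$. Then $\Gamma(S\cup\{\alpha\},g_S)\ge\Gamma(S,g_S)$. If $\Phi_\alpha=g_S$, the inequality is strict. Otherwise $g_{S\cup\{\alpha\}}\ne g_S$, and moving to the new mean increases $\Gamma$ strictly. Both cases contradict maximality.

It remains to find a maximizer. Let $S^*$ be one, with ratio $t^*$, and let $S_0$ be the set of all nodes. Given $S_j\supseteq S^*$, put $t=W(S_j)/\pi(S_j)$ and minimize over $S\subseteq S_j$ the function
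\[
t\pi(S)-W(S)=\sum_{\alpha\in S}\Bigl(t\pi_\alpha-\sum_{\beta\in S_j}W_{\alpha\beta}\Bigr)+\sum_{\alpha\in S,\ \beta\in S_j\setminus S}W_{\alpha\beta}.
\]
Up to a constant, this is the capacity of the cut with source side $S$ in the following network. Nodes are joined with capacities $W_{\alpha\beta}\ge0$. A node whose coefficient in the first sum is positive is joined to the sink, and any other node to the source, with capacity the absolute value of the coefficient.

If the minimum is $0$, then $t^*\le t$ and $S_j$ is optimal. Otherwise a minimizer $S_{j+1}$ is a nonempty proper subset of $S_j$, and $t^*>t$. Because $W_{\alpha\beta}\ge0$,
\[
W(S_{j+1}\cup S^*)-W(S_{j+1})\ge W(S^*)-W(S^*\cap S_{j+1})\ge t^*\pi(S^*\setminus S_{j+1}).
\]
By minimality of $S_{j+1}$, the left side is at most $t\pi(S^*\setminus S_{j+1})$. Hence $S^*\subseteq S_{j+1}$, and we may continue. The sets shrink strictly, so at most $nm$ cuts are computed. \qed

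\subsection{Proof of Theorem \ref{thm:cut}}

With the choice (\ref{eqn:levels}), we have $\bar h(u)=\int_0^u\bar H$, where $\bar H(u)=\sum_{l\ge1:\,u_l\ge u}\pi_l$. This function equals $H(1)$ on $[0,1]$ and $H(u_{l-1})$ on $(u_{l-1},u_l]$. Thus $\bar H\ge H$ on $[1,2]$, and
\[
\int_1^2(\bar H-H)\le\frac1m\sum_{l=1}^m\bigl(H(u_{l-1})-H(u_l)\bigr)\le\frac1m .
\]
Let $D(u)=\int_1^u(\bar H-H)$, so that $h=\bar h-D$ up to an additive constant. On $[1,2]$ we have $0\le D\le1/m$. On $[0,1]$ we have $D(u)=\int_u^1(H-H(1))\ge0$.

Both $g_S$ and $g^*$ lie in $\cD$, so their squared residuals are at most $2$. By Lemma \ref{lem:dense},
\[
2J(g_S)-2J(g^*)\le\avg\Bigl(D\bigl(r_i(g^*)^2\bigr)-D\bigl(r_i(g_S)^2\bigr)\Bigr)\le\frac1m+2\Xi .
\]
Lemma \ref{lem:basic}(i) extends the bound to all iterates. Under (L3) the integrand in $\Xi$ vanishes.

If in addition $\varphi$ takes at most $m$ values, then on $[0,2]$ the function $h$ itself has the form (\ref{eqn:hbar}). The $u_l$ are the jumps of $H$ in $[1,2)$ together with the endpoint $2$. By Lemma \ref{lem:dense}, $g_S$ then minimizes $J$ over $\cD$, and hence over $\cH$. \qed

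\subsection{Proof of Theorem \ref{thm:monotone}}

If $r_i(g)\ge1$ and $r_j(g)\ge1$, then
\begin{equation}\label{eqn:acute}
2\ip{\Phi_i-g}{\Phi_j-g}=r_i(g)^2+r_j(g)^2-2+2K_{ij}\ge0 .
\end{equation}

All weights lie in $[0,1]$. For the uniform start, $v^{(1)}\le v^{(0)}$ is immediate. For the cut initialization, (L3) gives $\bar H\ge H$ on all of $[0,2]$. The containment in Lemma \ref{lem:dense} then yields
\[
v_i^{(0)}\ge\bar H(r_i(g_S)^2)\ge H(r_i(g_S)^2)=v_i^{(1)}.
\]

Assume $v^{(k)}\le v^{(k-1)}$, and write $g=f^{(k)}$ and $s_k=\sum_jv_j^{(k)}$. Since $\sum_jv_j^{(k-1)}(\Phi_j-g)=0$,
\begin{equation}\label{eqn:step}
f^{(k+1)}-g=-\frac1{s_k}\sum_j\bigl(v_j^{(k-1)}-v_j^{(k)}\bigr)(\Phi_j-g).
\end{equation}
An index $j$ contributes only if $v_j^{(k)}<1$, which by (L3) forces $r_j(g)>1$. If $r_i(g)\ge1$, then (\ref{eqn:acute}) and (\ref{eqn:step}) give $\ip{\Phi_i-g}{f^{(k+1)}-g}\le0$. Hence $r_i(f^{(k+1)})\ge r_i(g)$ and $v_i^{(k+1)}\le v_i^{(k)}$. If $r_i(g)<1$, then $v_i^{(k)}=1\ge v_i^{(k+1)}$. This completes the induction.

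By (\ref{eqn:resid}), some residual at each iterate is below $1$, so $s_k\ge1$. Then (\ref{eqn:step}) gives $\|f^{(k+1)}-f^{(k)}\|\le\sqrt2(s_{k-1}-s_k)$, and the sum telescopes. Finally, $\|V(f^{(k)})\|\le\|f^{(k+1)}-f^{(k)}\|\to0$, and $V$ is continuous under (L2). \qed

\subsection{Proof of Lemma \ref{lem:margin}}

We compare $g^*$ with its scalar multiples. Since $g^*\in\cD$, we have $s=\|g^*\|^2>0$. Put $e=g^*/\sqrt s$. From $\|\Phi_i\|=1$ we get $2\ip{\Phi_i-g^*}{g^*}=1-s-u_i^*$. Therefore
\[
r_i(g^*\pm te)^2=u_i^*\pm t\kappa_i+t^2,\qquad \kappa_i=\frac{u_i^*-1+s}{\sqrt s}.
\]
If $u_i^*\ge1+\delta$, then $\kappa_i\ge(\delta+s)/\sqrt s\ge2\sqrt\delta$, whatever the value of $s$.

For $x\ge0$ define
\[
\Delta_i(x)=2h(u_i^*)-h(u_i^*+x)-h(u_i^*-x)=\int_0^x\bigl(H(u_i^*-x')-H(u_i^*+x')\bigr)\,dx' .
\]
The integrand is nonnegative and nondecreasing. Hence $\Delta_i\ge0$, and
\[
\Delta_i(x)\ge y\bigl(H(u_i^*-y)-H(u_i^*+y)\bigr)\qquad\text{for }x\ge2y .
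\]
Optimality gives $J(g^*+te)+J(g^*-te)\ge2J(g^*)$. Since $h$ is $1$-Lipschitz, it follows that $\avg\Delta_i(t|\kappa_i|)\le2t^2$ for $t>0$. Take $t=y/\sqrt\delta$, keep only the indices with $u_i^*\ge1+\delta$, and divide by $y$. \qed

\subsection{Proof of Theorem \ref{thm:branch}}

Fix a global minimizer $g^*$ and write $r_i^*=r_i(g^*)\le\sqrt2$. Lemma \ref{lem:basic}(iii) and $J^*\le\rho(1)$ give $Z(g^*)\ge\zeta$. The claim holds for generation $0$ because $\|g^*\|\le1$. Suppose $g$ belongs to generation $j$ and $\|g-g^*\|\le\eta=2^{-j}$. Monotonicity of $\varphi$ gives
\begin{equation}\label{eqn:omega}
|\varphi(r_i^*)-\varphi(r_i(g))|\le\omega_i\le\varphi\bigl((r_i^*-2\eta)_+\bigr)-\varphi(r_i^*+2\eta).
\end{equation}

We first show that
\begin{equation}\label{eqn:trace}
\operatorname{tr}M=\avg\omega_ir_i(g)\le C\eta .
\end{equation}
If $\eta\ge(R-1)/4$, the trace is at most $\sqrt2+1\le12\eta/(R-1)$. So let $\eta<(R-1)/4\le1/4$, and split the indices into two groups.

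Suppose $r_i^*\le(1+R)/2$. Put $x=(r_i^*-2\eta)_+$ and $x'=r_i^*+2\eta\le R$. By (\ref{eqn:omega}) and (L4),
\[
\omega_ir_i(g)\le x'\bigl(\varphi(x)-\varphi(x')\bigr)=\psi(x)-\psi(x')+(x'-x)\varphi(x)\le4(L+1)\eta .
\]

Suppose instead that $r_i^*>(1+R)/2$. Then $(r_i^*)^2\ge R$, $r_i^*>2\eta$ and $r_i(g)\le2$. Also $|(r_i^*\pm2\eta)^2-(r_i^*)^2|\le7\eta$. By (\ref{eqn:omega}) and Lemma \ref{lem:margin} with $\delta=R-1$ and $y=7\eta$, these indices contribute at most $28\eta/(R-1)$ to the trace. This proves (\ref{eqn:trace}).

Since $V(g^*)=0$,
\[
Z(g^*)(g^*-g)=\avg\varphi(r_i^*)(\Phi_i-g)=V(g)+\avg\bigl(\varphi(r_i^*)-\varphi(r_i(g))\bigr)(\Phi_i-g).
\]
Let $e\perp\mathcal E$ be a unit vector. Then $\ip{V(g)}{e}=0$ and $\ip{e}{Me}\le\operatorname{tr}M/\ell$. By (\ref{eqn:omega}) and the Cauchy--Schwarz inequality,
\[
\zeta\,|\ip{g^*-g}{e}|\le\avg\omega_i|\ip{\Phi_i-g}{e}|\le\sqrt{\operatorname{tr}M\cdot\ip{e}{Me}}\le\frac{C\eta}{\sqrt\ell}\le\frac{\zeta\eta}4 .
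\]
So $g^*-g$ is within $\eta/4$ of its projection onto $\mathcal E$. That projection has norm at most $\eta$, and is therefore within $\eta/4$ of the net. Thus some child of $g$ is within $\eta/2$ of $g^*$, which completes the induction.

Now take $j=\lceil\log_4(1/\epsilon)\rceil$, and let $g$ minimize $J$ over generation $j$. By Lemma \ref{lem:basic}(ii), $J(g)\le J^*+\epsilon<\rho(R)$. Part (iii) of that lemma gives $Z(g)>0$. With $v_i^{(0)}=\varphi(r_i(g))$, part (i) gives the bound on all iterates.

A square root of $K$ represents the $\Phi_i$ in $\reals^n$. The search visits $O(9^{\ell j})=O(\epsilon^{-2\ell})$ points, and each costs $O(n^3)$ operations. \qed

\subsection{Proof of Corollary \ref{cor:exact}}

On the span of the $\Phi_i$, the function $J$ is semialgebraic and $C^1$, with gradient $-V$. Its stationary set is semialgebraic, so it has finitely many components, each connected by piecewise $C^1$ paths. The function $J$ is constant on each component. Hence there is $\epsilon_0>0$ such that no stationary value lies in $(J^*,J^*+\epsilon_0)$.

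By (\ref{eqn:mm}) and $Z\le1$, we have $J(f^{(k)})-J(f^{(k+1)})\ge\frac12\|V(f^{(k)})\|^2$. So every limit point of the iterates is stationary. Its value is below $J^*+\epsilon_0$, so it is a global minimizer. Part (ii) now follows from compactness of $\cD$, and part (i) from Theorem \ref{thm:monotone}. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

We use the algorithm to compute the clique number $\omega$ of a graph on $p$ vertices, which is NP-hard. Let $N_0=\binom p2$ and $N=p+N_0$. Index the coordinates of $\reals^N$ by vertices and pairs of vertices. Implied constants, and the positive constants $c_1,c_2$, depend only on the loss. We may assume that $N$ is large.

\paragraph{Step 1: a cubic form.}
The theorem of \citet{motzkin65} states that the maximum of $\sum_{\text{edges }ij}x_ix_j$ over probability vectors is $(1-1/\omega)/2$. Following \citet{nesterov03}, let $P(z)=\sum_{\text{edges }ij}z_iz_jz_{ij}$. Consider unit vectors whose vertex part has norm $t$. By Cauchy--Schwarz in the pair coordinates, the maximum of $P$ over them is $t^2\sqrt{1-t^2}\sqrt{(1-1/\omega)/2}$. Optimizing over $t$ gives
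\[
\max_{\|e\|=1}P(e)=\mu_\omega,\qquad \mu_k=\sqrt{\tfrac2{27}(1-1/k)} .
\]
Since $k(k-1)\le2N$, we have $\mu_k-\mu_{k-1}\ge1/(15N)$ for $2\le k\le p$.

Define a random vector $U\in\{\pm1\}^N$ as follows. Choose a pair $ij$ uniformly. Draw $U$ uniformly, conditioned on $U_iU_jU_{ij}=1$ if the pair is an edge. The coordinates of $U$ are unbiased and pairwise independent. For a unit vector $e$,
\[
\E\ip Ue=0,\qquad\E\ip Ue^2=1,\qquad\E\ip Ue^3=\frac{6P(e)}{N_0},\qquad\E\ip Ue^4\le N .
\]

\paragraph{Step 2: an average of truncated powers.}
Let $\delta=N^{-4}$ and $a=Y+\delta U$, where $Y$ is an independent standard Gaussian vector in $\reals^N$. Define
\[
\Psi(z)=\E\bigl(2\ip az-\|z\|^2\bigr)_+^q,\qquad F(x)=\E(Y_1+x)_+^q .
\]
The function $F$ is smooth and positive. Differentiating the Gaussian density shows that $F$ and its first four derivatives are $O(\exp(-x^2/4))$ on $x\le1$. Also $F'''>0$, because $F''$ is the Gaussian convolution of a nonconstant nondecreasing function.

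For $t\ge0$ and a unit vector $e$, we have $\Psi(te)=(2t)^q\,\E F(\delta\ip Ue-t/2)$ and $|\delta\ip Ue|\le1$. Taylor's theorem gives, uniformly in $t$ and $e$,
\begin{gather*}
\Psi(te)=A(t)+B(t)P(e)+O(N^{-15}),\\
A(t)=(2t)^q\Bigl(F(-t/2)+\frac{\delta^2}2F''(-t/2)\Bigr),\qquad B(t)=\frac{\delta^3}{N_0}(2t)^qF'''(-t/2)\ge0 .
\end{gather*}
Let $\Theta_k=\max_{t\ge0}\{A(t)+\mu_kB(t)\}$. This number depends on $p$ and $k$ but not on the graph, and $\sup\Psi=\Theta_\omega+O(N^{-15})$.

As $N\to\infty$, the functions $A+\mu_kB$ converge, uniformly in $t$ and $k$, to $(2t)^qF(-t/2)$. This limit is positive on $(0,\infty)$ and vanishes at both ends. So all their maximizers lie in a fixed compact subset of $(0,\infty)$, on which $B$ is at least a constant times $N^{-13}$. Evaluating $A+\mu_kB$ at a maximizer for $k-1$, we obtain
\begin{equation}\label{eqn:gap}
\Theta_1\ge c_1,\qquad \Theta_k-\Theta_{k-1}\ge c_1N^{-14}\quad(2\le k\le p).
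\end{equation}

\paragraph{Step 3: sampling.}
Draw $N^{4q+32}$ independent copies of $a$, and replace by $0$ any copy of norm greater than $N$. Let $\widehat\Psi(z)$ be the sample average of
\[
\bigl(2\ip az-\|z\|^2\bigr)_+^q=\bigl(\|a\|^2-\|a-z\|^2\bigr)_+^q .
\]
The replacement changes the expectation by at most $\E[\|a\|^{2q}\mathbf 1\{\|a\|>N\}]$, which is exponentially small.

Each summand lies in $[0,N^{2q}]$, vanishes for $\|z\|\ge2N$, and is $2qN^{2q-1}$-Lipschitz. At a fixed $z$, Hoeffding's inequality bounds the probability of a deviation above $N^{-15}$ by $2\exp(-2N^2)$. The ball of radius $2N$ has an $N^{-2q-15}$-net of size $\exp(O(N\log N))$. By a union bound, with probability $1-\exp(-\Omega(N^2))$,
\begin{equation}\label{eqn:sample}
\max\widehat\Psi=\Theta_\omega+O(N^{-15}).
\end{equation}
Assume that this event occurs. By projection, the maximum is attained in the convex hull of the sample.

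\paragraph{Step 4: the data set.}
Let $\gamma=N^{-2q-15}$ and $\theta=1-c^2$. The assumption $c<1$ enters here, through $\theta>0$. Repeat each sampled vector $\gamma^{-2q-4}$ times, and call the resulting list $a_1,\dots,a_n$. Its length is polynomial in $N$. With $\mathbf e_i$ the standard basis of $\reals^n$, put
\[
x_i=\bigl(\gamma a_i/\sqrt\theta,\ \beta_i\mathbf e_i\bigr)\in\reals^{N+n},
\]
where $\beta_i>0$ is chosen so that $\|x_i\|^2=\log(1/\theta)$. Let $\bX_i$ be a rational point within $\gamma^4$ of $x_i$. This requires the Gaussian vectors only to inverse polynomial accuracy, so the data can be generated in polynomial time with exponentially small failure probability.

For $i\ne j$ we have $\exp(-\|x_i-x_j\|^2/2)=\theta\exp(\gamma^2\ip{a_i}{a_j}/\theta)$. Hence
\[
K_{ij}=\theta+\gamma^2\ip{a_i}{a_j}+Q_{ij},
\]
where $|Q_{ii}|\le1$, and $|Q_{ij}|=O(\gamma^4N^4)\le\gamma^3$ for $i\ne j$.

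Call a probability vector $w$ \emph{spread} if $\max_iw_i\le\gamma^3$. For such $w$, every entry of $Qw$ is at most $2\gamma^3$ in absolute value. Write $g_w=\sum_iw_i\Phi_i$ and $z_w=\sum_iw_ia_i$. From $r_i(g_w)^2=1-2(Kw)_i+w^TKw$ we obtain
\[
c^2-r_i(g_w)^2=\gamma^2\bigl(2\ip{a_i}{z_w}-\|z_w\|^2+\nu_i\bigr),\qquad|\nu_i|\le6\gamma .
\]
By hypothesis, $\rho(c)-\rho(\sqrt{c^2-t})$ vanishes for $t\le0$ and equals $C_0t^q(1+O(t))$ as $t\downarrow0$, for some $C_0>0$. Also $2\ip{a_i}{z_w}-\|z_w\|^2\le N^2$ and $\gamma N^{2q}=N^{-15}$. So every spread $w$ satisfies
\begin{equation}\label{eqn:gain}
\rho(c)-J(g_w)=C_0\gamma^{2q}\bigl(\widehat\Psi(z_w)+O(N^{-15})\bigr).
\end{equation}

By dividing weight equally among repeated vectors, we can write a maximizer of $\widehat\Psi$ as $z_w$ with $w$ spread. Hence
\[
\rho(c)-J^*\ge C_0\gamma^{2q}\bigl(\max\widehat\Psi-O(N^{-15})\bigr).
\]
Together with (\ref{eqn:gap}), (\ref{eqn:sample}) and Lemma \ref{lem:basic}(iii) at $r=c$, this gives $Z(g^*)\ge c_2\gamma^{2q}$ for a global minimizer $g^*$. The weights of $g^*$ are at most $1/(nZ(g^*))\le\gamma^4/c_2\le\gamma^3$. So they are spread, and (\ref{eqn:gain}) applies to $g^*$ as well. We conclude that
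\begin{equation}\label{eqn:value}
\rho(c)-J^*=C_0\gamma^{2q}\bigl(\Theta_\omega+O(N^{-15})\bigr).
\end{equation}

\paragraph{Step 5: reading off the clique number.}
Apply the construction to the given graph and to $p$ reference graphs on $p$ vertices. The $k$th reference graph is a $k$-clique together with isolated vertices. On each data set, run the algorithm $N$ times with $\epsilon=\gamma^{2q}N^{-15}$, evaluate $J$ to within $\epsilon$, and keep the smallest value.

With probability $1-o(1)$, all $p+1$ data sets satisfy (\ref{eqn:value}), and all $p+1$ values are within $2\epsilon$ of the respective minima. By (\ref{eqn:gap}), the reference graph whose value is closest to that of the given graph is then the one with $k=\omega$. The procedure takes polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
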